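# Gaussian single-index regression with missing data: Sharp minimax and statistical query exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a unit vector in a single-index model with isotropic Gaussian covariates and an arbitrary known link. Each observation may be deleted with a probability of at most $\epsilon$ that depends arbitrarily on its value (realizable contamination). We show that the problem is governed by the *resolution* $t_\star$ of the link: the smallest change of the index that can multiply the probability of an event by more than $1/(1-\epsilon)$.

Fix the link and $\epsilon$, excluding countably many values of $\epsilon$. Let the dimension $d\to\infty$, and then let the target error $\rho\to0$. If $t_\star=\infty$, the parameter is not identifiable. If $0<t_\star<\infty$, then with $k=(1+o(1))\,t_\star^2/(8\rho^2)$, the minimax sample complexity is $de^{k}$, a polynomial-time algorithm succeeds with $d^{k/2}$ samples, and efficient statistical query algorithms need $d^{k/2}$ samples. Logistic regression belongs to this class for every $\epsilon$. For probit regression, Poisson regression and phase retrieval with Gaussian noise, $t_\star=0$ and the exponent of $d$ stays bounded as $\rho\to0$. No smoothness or monotonicity of the link is assumed.

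## 1 Introduction

Regression coefficients are often fitted to the complete cases of a data set. If the chance of being complete depends on the response, the fit is biased. The realizable contamination model [MVBWS24] bounds the strength of this dependence and leaves its form unrestricted.

Verchand, Pensia, Haque and Kuditipudi [VPHK26] found two different behaviors in this model. A Gaussian mean can be estimated to error $\rho$ from roughly $de^{1/\rho^2}$ samples, but efficient statistical query (SQ) algorithms need roughly $d^{1/\rho^2}$. Linear regression with Gaussian noise has an efficient estimator whose sample size is linear in $d$ at every accuracy. They asked what happens in other regression models. We answer this question for single-index models with a known link.

Let $K=(K_u)_{u\in\mathbf R}$ be a known Markov kernel from $\mathbf R$ to $\mathbf R$, called the *link*. The complete data are
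$$X\sim\mathsf N(0,I_d),\qquad Y\mid X\sim K_{\langle\theta_\star,X\rangle},\qquad \|\theta_\star\|_2=1 .$$
Fix $\epsilon\in(0,1)$ and put $L=\log\frac1{1-\epsilon}$. Each of $n$ independent pairs is observed with probability $w(X,Y)$, where $w$ is an unknown measurable function with values in $[e^{-L},1]$.

When a pair is not observed, we see either $\star$ (*all-or-nothing*) or $(X,\star)$ (*missing responses*). We prove upper bounds in the first setting and lower bounds in the second, so all results hold in both. Since the link may be even, we measure error up to sign, by $\operatorname{dist}(\theta,\theta')=(1-\langle\theta,\theta'\rangle^2)^{1/2}$.

**Definition 1.1 (Resolution).** For $t>0$, let
$$\omega(t)=\operatorname*{ess\,sup}_{|u-u'|\le t}\ \sup_A\ \log\frac{K_u(A)}{K_{u'}(A)} .$$
Here $A$ ranges over Borel sets with $K_u(A)>0$, and the essential supremum refers to Lebesgue measure on pairs. Put
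$$t_-=\sup\{t:\omega(t)<L\},\qquad t_+=\inf\{t:\omega(t)>L\},$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. When $t_-=t_+$, the common value $t_\star$ is the *resolution*.

Since $\omega$ is nondecreasing, $t_-=t_+$ for all but countably many $\epsilon$.

### 1.1 Contributions

Throughout, $K$, $\epsilon$ and $\rho$ are fixed while $d$ grows. Constant factors, including those in running times, may depend on all three.

**Statistical limits.** If $t_+=\infty$, a single law for the data is compatible with every $\theta_\star$. If $0<t_\star<\infty$, the minimax sample complexity is
$$d\cdot\exp\Big\{(1+o(1))\frac{t_\star^2}{8\rho^2}\Big\},\tag{1}$$
where $o(1)$ refers to $\rho\to0$. See Theorem 3.1.

**Computational limits.** We define a *critical degree* $k_\star(\rho)$ by a one-dimensional condition on the link. When $t_+<\infty$, a polynomial-time algorithm uses $\widetilde O(d^{\max(1,k_\star(\rho)/2)})$ samples and returns a bounded list containing a $\rho$-accurate vector. For small $\rho$, it returns a single vector with error arbitrarily close to $\rho$ (Theorem 4.2). Under a finite $\chi^2$ condition, which is automatic when $t_->0$, efficient SQ algorithms cannot reach any error below $\rho$ with a smaller exponent (Theorem 4.3).

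We then show that $\rho^2k_\star(\rho)\to t_\star^2/8$ (Theorem 4.4). For $0<t_\star<\infty$, the algorithm and the SQ lower bound therefore meet at
$$d^{\,(1+o(1))\,t_\star^2/(16\rho^2)}.\tag{2}$$

**Which models are hard.** Theorem 4.4 also gives conditions under which $k_\star$ is bounded. The table lists the consequences, with $\beta>0$ a known signal strength.

| Model | $\omega(t)$ | $t_\star$ | Exponent of $d$ as $\rho\to0$ |
|---|---|---|---|
| Logistic, with log-odds $\beta u$ | $\beta t$ | $L/\beta$ | $\sim L^2/(16\beta^2\rho^2)$ |
| $Y=\beta u+{}$standard Laplace noise | $\beta t$ | $L/\beta$ | $\sim L^2/(16\beta^2\rho^2)$ |
| $Y=\beta u+{}$standard Cauchy noise | $2\operatorname{arsinh}(\beta t/2)$ | $\frac2\beta\sinh\frac L2$ | $\sim\sinh^2(L/2)/(4\beta^2\rho^2)$ |
| Probit, or Poisson with mean $e^{\beta u}$ | $\infty$ | $0$ | bounded |
| $Y=g(u)+{}$Gaussian noise, $g$ continuous and nonconstant | $\infty$ | $0$ | bounded |

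Thus the logit and probit links lie on opposite sides of the computational divide. The tractability of linear regression also depends on the exact tails of the noise. Mixing any positive proportion of Laplace noise into Gaussian noise makes the log-density Lipschitz. Then $0<t_-\le t_+<\infty$, and the exponent has order $\rho^{-2}$.

### 1.2 Further related work

**Missing data.** The model is closely related to sensitivity analysis [Ros87]. Removing selection bias by looking at extreme covariates goes back to identification at infinity [Cha86]. For Gaussian means, [VPHK26, DKP26] determine the exponent of $d$ up to constant and logarithmic factors. The algorithm of [DKP26] flattens moment tensors and then searches a subspace of bounded dimension, and we use both ideas. Coordinatewise missingness is studied in [CKK26], and adversarial responses in linear regression in [DGKPX26].

**Single-index models.** With complete data, efficient estimation takes about $d^{\max(1,k/2)}$ samples, where $k$ is the generative exponent of the link [DPLB24]. Our critical degree extends this notion to missing data, where it also depends on the accuracy. Conditioning on directions already found, and spectral estimators based on products of Hermite tensors, appear in [DIKR25, DLB25].

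**Robust learning.** We improve a candidate by conditioning on a band and finding a polynomial that certifies its error. This follows work on halfspaces with Massart noise [DKKTZ22]. Our lower bound uses hidden-direction distributions [DKS17] and obtains matching moments by duality, as in [DKPZ21]. The contributions here are the resolution, the characterization for general links, and the exact constants in (1) and (2).

### Notation

We write $U,Z$ for independent standard Gaussians, $\phi$ for their density, and $\bar s=\sqrt{1-s^2}$. The positive and negative parts of $P$ are $P_+$ and $P_-$. For matrices, $\|\cdot\|$ is the operator norm. Constants $c,C$ never depend on $d$ or $n$.

## 2 Background

### 2.1 Hermite analysis

The orthonormal Hermite polynomials $h_j$ satisfy, for unit vectors $v,v'$,
$$\mathbb E[h_i(\langle v,X\rangle)h_j(\langle v',X\rangle)]=\mathbf 1\{i=j\}\langle v,v'\rangle^j.\tag{3}$$
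The Hermite tensor $H_j$ satisfies $\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle v,x\rangle)$ for unit $v$. For every tensor $S$ of order $j$,
$$\mathbb E\langle H_j(X),S\rangle^2\le\|S\|_F^2.\tag{4}$$
Gaussian hypercontractivity states that $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\geq 2$ and polynomials $P$ of degree $j$.

### 2.2 SQ lower bounds

Given a query $g$ with values in $[0,1]$ and mean $p$ under the law of one observation, the oracle $\mathrm{VSTAT}(n)$ returns any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ [FGRVX17]. An SQ algorithm accesses the data only through adaptive queries to this oracle. The parameter $n$ plays the role of the sample size.

### 2.3 Concentration

If $v$ is uniform on the unit sphere of $\mathbf R^m$ and $e$ is a unit vector, then
$$\mathbb E\langle v,e\rangle^{2j}\le(2j-1)!!/m^j,\qquad \mathbb P(\langle v,e\rangle^2\ge\zeta)\le2e^{-m\zeta/2}.\tag{5}$$

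**Fact 2.1** ([LLS01, HS11]). Consider a class of sets of VC dimension $D$, and let $\kappa,\eta\in(0,1/2)$. If $n\ge CD\log(1/\kappa)/(\eta^2\kappa)$, then with probability at least $0.99$ the empirical measure satisfies $|\mathbb P_n(S)-\mathbb P(S)|\le\eta\max\{\mathbb P(S),\kappa\}$ for every $S$ in the class.

**Fact 2.2** ([Tro16]). Let $G$ be a sum of independent centered $d_1\times d_2$ matrices $G_i$. Then
$$\mathbb E\|G\|^2\le C\log^2(d_1+d_2)\Big(\|\mathbb EGG^\top\|+\|\mathbb EG^\top G\|+\mathbb E\max_i\|G_i\|^2\Big).$$

## 3 Information-theoretic limits

Let $n_{\rm IT}(d,\rho)$ be the least $n$ for which some estimator has $\operatorname{dist}(\widehat\theta,\theta_\star)\le\rho$ with probability at least $2/3$, for every $\theta_\star$ and $w$.

**Theorem 3.1.** Let $K$ be any link and let $\epsilon\in(0,1)$.

(a) If $t_+=\infty$, there is one law for the observations that arises from every $\theta_\star$ under a suitable $w$.

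(b) If $t>t_+$, then $n_{\rm IT}(d,\rho)\le d\exp\{t^2/(8\rho^2)\}$ for all sufficiently small $\rho$ and all $d\ge d_0(\rho)$.

(c) If $0<t<t_-$, then $n_{\rm IT}(d,\rho)\ge d\exp\{t^2/(8\rho^2)\}$ for all sufficiently small $\rho$ and all $d\ge d_0$.

The thresholds on $\rho$ and $d$ may depend on $K$, $\epsilon$ and $t$. The proof is in Appendix B.

Parts (a) and (b) locate the threshold for identifiability exactly. Consistent estimation is possible if and only if $\omega(t)>L$ for some $t$. For a halfspace whose labels are flipped with probability $q<1/2$, this reads $L<\log\frac{1-q}{q}$.

## 4 Computationally efficient estimation

### 4.1 Warm-up: Refuting a candidate

Suppose we hold a candidate $\theta$, and write $\theta_\star=\bar s\theta+sv$ with $v\perp\theta$. Conditionally on $\langle\theta,X\rangle=x_0$, the true index is $\bar sx_0+sz$, where $z=\langle v,X\rangle$.

The missingness can hide the variation of the link across a window of indices of length $t_\star$. To refute the candidate, we expect to compare the regions $z\approx R$ and $z\approx-R$, where $R=t_\star/(2s)$.

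These regions have probability about $e^{-R^2/2}$, so a search over all $v$ needs about $de^{R^2/2}$ samples. A polynomial needs degree about $R^2/2$ to concentrate Gaussian mass near $\pm R$. Extracting a direction from moments of degree $k$ costs $d^{k/2}$ samples. This explains why the same quantity $R^2/2=t_\star^2/(8s^2)$ appears in (1) and (2).

**Definition 4.1 (Critical degree).** A *certificate at scale* $s\in(0,1]$ consists of a Borel set $A$, a point $x_0\in\mathbf R$ and a polynomial $P$ with $\mathbb EP(Z)=0$, such that
$$\mathbb E\Big[K_{\bar sx_0+sZ}(A)\,\big\{e^{-L}P_+(Z)-P_-(Z)\big\}\Big]>0.\tag{6}$$
Let $k(s)$ be the least degree of such a $P$, or $\infty$ if there is none. The *critical degree* is $k_\star(\rho)=\sup_{s\in[\rho,1]}k(s)$.

The expression in braces is the minimum of $wP(Z)$ over $w\in[e^{-L},1]$. So (6) describes a correlation that no missingness mechanism can remove. At $\epsilon=0$, the number $k(1)$ is the generative exponent.

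### 4.2 Main results

**Theorem 4.2 (Algorithm).** Suppose $t_+<\infty$. Let $\rho\in(0,1)$ and $k=k_\star(\rho)$, which is finite by Theorem 4.4. There are a constant $C=C(K,\epsilon,\rho)$ and an algorithm that uses
$$n\le C\,d^{\max(1,k/2)}\log^Cd$$
samples and returns at most $C$ unit vectors. With probability at least $0.95$, one of them is within distance $\rho$ of $\theta_\star$. The running time is $C\cdot\mathrm{poly}(n)$, for a polynomial of absolute degree.

If $\rho\le\rho_0(K,\epsilon)$ and $\delta>0$, the algorithm can instead return a single vector that is within distance $\rho+\delta$ with probability at least $0.9$. In this case $C$ also depends on $\delta$.

The proof is in Appendix C.

For the lower bound, let $Y\sim K_{\bar sU+sZ}$ given $(U,Z)$. We say that $K$ has *finite information* if, for every $s\in(0,1]$, the law of $(U,Y,Z)$ has a square-integrable density with respect to $\mathsf{Law}(U,Y)\otimes\mathsf N(0,1)$. This holds if $Y$ takes finitely many values. It also holds if $\omega(t)<\infty$ for some $t$, and hence whenever $t_->0$.

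**Theorem 4.3 (Lower bound).** Suppose $t_+<\infty$ and $K$ has finite information. Let $0<\rho'<\rho<1$ and $\zeta\in(0,1/2)$. There is $c>0$ such that the following holds for all large $d$ and all $n\le d^{k_\star(\rho)/2-\zeta}$.

For every algorithm making at most $\exp(d^c)$ queries to $\mathrm{VSTAT}(n)$, there are $\theta_\star$, $w$ and a valid oracle for which
$$\mathbb P\{\operatorname{dist}(\widehat\theta,\theta_\star)\le\rho'\}\le\exp(-d^c).$$
In addition, $n_{\rm IT}(d,\rho')\ge cd$.

Since the success probability vanishes, the SQ bound also rules out bounded lists. The proof is in Appendix D, which gives the same threshold for low-degree tests on the hard instances.

The function $k_\star$ is monotone and integer-valued. So, under finite information, the exponents in Theorems 4.2 and 4.3 agree at all but countably many accuracies. It remains to compute $k_\star$.

**Theorem 4.4 (Growth of the critical degree).** Let $K$ be any link and let $\epsilon\in(0,1)$.

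(a) If $t_+<\infty$, then $k_\star(\rho)<\infty$ for every $\rho\in(0,1)$, and
$$\frac{t_-^2}8\le\liminf_{\rho\to0}\rho^2k_\star(\rho)\le\limsup_{\rho\to0}\rho^2k_\star(\rho)\le\frac{t_+^2}8 .$$

(b) Either of the following conditions implies $t_+<\infty$ and $\sup_\rho k_\star(\rho)<\infty$.

1. For some $A$, the function $u\mapsto K_u(A)$ has one-sided limits at some point, and one of them exceeds $e^L$ times the other.
2. There are bounded open intervals $I,J$ for which no constant $C$ satisfies $\int_{I+x}K_u(A)\,du\le C\int_{J+x}K_u(A)\,du$ for all $x$ and $A$.

The proof is in Appendix E. Theorems 4.2 and 4.3, together with part (a), give (2).

The second condition covers the last two rows of the table:

- For probit, take $I=(2,3)$, $J=(0,1)$, $A=\{1\}$ and $x\to-\infty$.
- For Poisson, take the same intervals, $x=0$ and $A=\{y\}$ with $y\to\infty$.
- For Gaussian noise, choose intervals with $\inf_Ig>\sup_Jg$, and take $x=0$ and $A=(y,\infty)$ with $y\to\infty$.

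For Gaussian linear regression, the choice $x_0=0$, $P(z)=z$ and $A=(y,\infty)$ with $y$ large is a certificate at any given scale. Hence $k_\star\equiv1$, which agrees with the linear dependence on $d$ obtained in [VPHK26].

## 5 Discussion

The gap found in [VPHK26] for Gaussian means occurs in every single-index model of positive finite resolution. Its leading constants depend on the link and on $\epsilon$ only through $t_\star$.

Several questions remain open. Our computational lower bounds concern SQ algorithms and low-degree tests, and do not cover all polynomial-time algorithms. The dimension-free factors in our algorithm grow very quickly as $\rho\to0$, and we do not treat accuracies that shrink with $d$. For links with $t_\star=0$ that satisfy neither condition of Theorem 4.4(b), we prove only that $k_\star(\rho)=o(\rho^{-2})$. Finally, it would be useful to allow unknown links, several indices and non-Gaussian covariates.

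## A Auxiliary lemmas

For a Borel set $A$, write $f(u)=K_u(A)$ and $B=\mathbf 1\{\text{the pair is observed and }Y\in A\}$. Our upper bounds use the model only through
$$e^{-L}f(\langle\theta_\star,X\rangle)\le\mathbb E[B\mid X]\le f(\langle\theta_\star,X\rangle).\tag{7}$$
Any statistic of the form $B\cdot F(X)$ can be computed from all-or-nothing data.

### A.1 Consequences of the definition of resolution

**Lemma A.1.** Suppose $\omega$ is finite somewhere. There are a probability measure $\nu$ and a measurable function $p(y\mid u)>0$, which is a $\nu$-density of $K_u$ for almost every $u$, such that
$$p(y\mid u)\le e^{\omega(t)}p(y\mid u')\qquad\text{for all }t,\ y\text{ and }|u-u'|<t.$$
By chaining, $p(y\mid u)\le e^{\omega(t)(1+|u-u'|/t)}p(y\mid u')$ for all $u,u'$.

*Proof.* Let $\nu=\int K_u\phi(u)\,du$. For almost every $u$, we have $K_u\le CK_{u'}$ for almost every nearby $u'$. Integrating over $u'$ gives $K_u\ll\nu$. Let $p_0$ be a jointly measurable density.

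By Fubini, for $\nu$-almost every $y$ we have $\int p_0(y\mid u)\phi(u)\,du=1$, and the claimed inequality holds for every rational $t$ and almost every pair. For these $y$, put
$$p(y\mid u)=\limsup_{j\to\infty}\frac j2\int_{u-1/j}^{u+1/j}p_0(y\mid x)\,dx.$$
This equals $p_0(y\mid u)$ for almost every $u$, and it satisfies the inequality for all pairs. It is therefore finite and positive. Set $p=1$ for the remaining $y$. ∎

**Lemma A.2.** Let $t>t_+$. There are a set $A$, points $a,b$ with $|a-b|\le t$, and numbers $\tau,\eta,h_0>0$ with the following property. If $h\le h_0$ and a random variable $W$ has density at most $1/h$, then
$$\mathbb E(W-a)^2\le9h^2\ \Rightarrow\ e^{-L}\mathbb Ef(W)\ge\tau+\eta,$$
$$\mathbb E(W-b)^2\le9h^2\ \Rightarrow\ \mathbb Ef(W)\le\tau-\eta .$$

*Proof.* Since $\omega(t)>L$, the inequality of measures $K_u\le e^LK_{u'}$ fails for a positive measure of pairs with $|u-u'|\le t$. Each failure occurs on a set in a fixed countable generating algebra. Hence a single set $A$, which may be taken to be a finite union of intervals, works for a positive measure of pairs.

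Choose such a pair $(a,b)$ consisting of Lebesgue points of $f$. Define $\tau$ and $\eta$ by $e^{-L}f(a)=\tau+2\eta$ and $f(b)=\tau-2\eta$. For any $M>0$, Chebyshev's inequality gives
$$\mathbb E|f(W)-f(a)|\le\frac1h\int_{|u-a|\le Mh}|f(u)-f(a)|\,du+\frac9{M^2}.$$
This is at most $\eta$ if we take $M$ large and then $h_0$ small. The argument at $b$ is the same. ∎

### A.2 From correlated directions to an estimate

An *$(r,\gamma)$-finder* takes a unit vector $\theta$ and returns at most $r$ unit vectors orthogonal to it. Whenever $\theta_\star=\bar s\theta+sv$ with $s\in[\rho,1]$ and a unit vector $v\perp\theta$, one of its outputs $e$ must satisfy $|\langle e,v\rangle|\ge\gamma$.

**Lemma A.3.** Let $m=\lceil9/(\rho\gamma)^2\rceil$. After $m$ rounds of calls to an $(r,\gamma)$-finder, one obtains at most $2(2r+1)^m$ unit vectors, one of which is within distance $\rho$ of $\theta_\star$. In each round, the finder only needs to succeed on the current vector that maximizes $\langle\theta,\theta_\star\rangle$.

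*Proof.* Start from the list $\{e_1,-e_1\}$, and let $\alpha=\rho\gamma/2$. In each round, add the vectors $\theta\cos\alpha\pm e\sin\alpha$ for every $\theta$ in the list and every output $e$ of the finder on $\theta$.

The best vector has nonnegative correlation $\bar s$ with $\theta_\star$. If $s\ge\rho$, some new vector has correlation at least
$$\bar s\cos\alpha+\rho\gamma\sin\alpha\ge\bar s-\alpha^2/2+\rho\gamma\alpha/2=\bar s+(\rho\gamma)^2/8 .$$
This cannot happen in all $m$ rounds. ∎

The next lemma extracts a single estimate without losing a constant factor in the error.

**Lemma A.4.** Suppose $t_+<\infty$. There is $\rho_0>0$ such that the following holds for $\rho\le\rho_0$ and $\delta\in(0,1)$. Given a bounded list containing a vector within distance $\rho$ of $\theta_\star$, one can find a vector within distance $\rho+2\delta$ with probability at least $0.95$. This takes $O(1)$ fresh samples and $O(d)$ time.

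*Proof.* Fix the objects of Lemma A.2 for some $t>t_+$. Let $V$ be the span of the list. Write $\theta_\star=\bar s\bar\theta+sv$ with unit vectors $\bar\theta\in V$ and $v\perp V$, so that $s\le\rho$.

Consider unit vectors $\theta,\theta'\in V$ at distance at least $\delta/2$. Let $F_{\theta,\theta'}(X)$ be the likelihood ratio, depending only on $(\langle\theta,X\rangle,\langle\theta',X\rangle)$, that makes this pair uniform on $[a-\rho,a+\rho]\times[b-\rho,b+\rho]$. These functions are uniformly bounded and uniformly continuous in $(\theta,\theta')$ in Gaussian $L^1$ norm, with constants independent of $d$. Put $\mu(\theta,\theta')=\mathbb E[BF_{\theta,\theta'}(X)]$.

Under the weight $F_{\bar\theta,\theta'}$, the true index has the law of $\bar s(a+\rho U')+sZ$, where $U'$ is uniform on $[-1,1]$ and independent of $Z$. For $\rho_0$ small, Lemma A.2 applies to this variable with $h=\rho$. The same holds at $b$ for the weight $F_{\theta',\bar\theta}$. By (7),
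$$\mu(\bar\theta,\theta')\ge\tau+\eta,\qquad \mu(\theta',\bar\theta)\le\tau-\eta .$$

Take a net of the unit sphere of $V$ with radius at most $\delta/2$. Make it fine enough that replacing $\bar\theta$ by its nearest net point $\theta_1$ changes $\mu$ by at most $\eta/2$. Estimate $\mu$ to within $\eta/4$ on all pairs of net points at distance at least $\delta$. Return any net point $\theta$ such that $\widehat\mu(\theta,\theta')>\tau$ for every net point $\theta'$ at distance at least $\delta$ from it.

The point $\theta_1$ passes this test. Any point at distance at least $\delta$ from $\theta_1$ fails against $\theta'=\theta_1$. The triangle inequality for $\operatorname{dist}$ completes the proof. ∎

### A.3 Hidden directions

For $s\in(0,1]$, let $\theta_v=\bar se_1+sv$, where $v$ is uniform on the unit sphere of $e_1^\perp$.

**Lemma A.5.** Let $\zeta\in(0,1)$. For every fixed unit vector $\theta$,
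$$\mathbb P_v\{\operatorname{dist}(\theta,\theta_v)\le(1-\zeta)s\}\le2e^{-(d-1)\zeta/2}.$$
Suppose further that each $\theta_v$ admits an observation law $Q_v$ with $\chi^2(Q_v\|Q_0)\le\chi^2$, for a fixed law $Q_0$. Then $n_{\rm IT}(d,(1-\zeta)s)\ge\zeta d/(4\chi^2)$ for $d\ge d_0(\zeta)$.

*Proof.* Choose a unit vector $e\perp e_1$ with $\theta\in\operatorname{span}(e_1,e)$. Then $\langle\theta,\theta_v\rangle^2\le1-s^2+s^2\langle e,v\rangle^2$. So the event implies $\langle e,v\rangle^2\ge\zeta$, and (5) applies.

Now consider an estimator that succeeds with probability at least $2/3$. Changing measure from $Q_v^{\otimes n}$ to $Q_0^{\otimes n}$ and using Cauchy–Schwarz gives $4/9\le2e^{-(d-1)\zeta/2}(1+\chi^2)^n$. The second claim follows. ∎

## B Proofs of information-theoretic bounds

### B.1 Non-identifiability: Proof of Theorem 3.1(a)

Here $\omega(t)\le L$ for all $t$. Using Lemma A.1, let $q(y)=\operatorname{ess\,inf}_up(y\mid u)$ and $w(x,y)=q(y)/p(y\mid\langle\theta_\star,x\rangle)$. Then $w\in[e^{-L},1]$ almost everywhere. Under this mechanism, the observed response has sub-density $q$ whatever the value of $X$. The law of the data therefore does not depend on $\theta_\star$. ∎

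### B.2 Upper bound: Proof of Theorem 3.1(b)

Since $t>t_+$ is arbitrary, it suffices to obtain error $\rho+2\rho^2$ from $d\exp\{(t^2/8+o(1))/\rho^2\}+C(\rho)$ samples. Fix the objects of Lemma A.2 and a small constant $s_0>0$.

**Two boxes.** Let $\theta_\star=\bar s\theta+sv$. For $s\in[\rho,s_0]$, put $z_0=(a-b)/(2s)$ and
$$I=\{x:|\bar sx-(a+b)/2|\le s\},\qquad J_\pm=[\pm z_0-1,\pm z_0+1].$$
Given $U\in I$, the variable $\bar sU$ has density at most $1/s$. Hence, given $(U,Z)\in I\times J_+$, the index $\bar sU+sZ$ has density at most $1/s$ and lies within $2s$ of $a$. The same holds for $J_-$ and $b$.

For $s\in[s_0,1]$, use instead $I=[-h,h]$, $J_+=\{z:|sz-a|\le h\}$ and $J_-=\{z:|sz-b|\le h\}$, where $h$ is a small constant. Now the conditional density of $sZ$ is at most $1/h$, and the index lies within $2h$ of $a$ or $b$.

In both cases, Lemma A.2 and (7) show that the conditional mean of $B$ on $\{\langle\theta,X\rangle\in I,\langle v,X\rangle\in J_+\}$ exceeds its conditional mean on the corresponding box for $J_-$ by at least $2\eta$. For small $\rho$, all these boxes have Gaussian measure at least
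$$\kappa=c\rho\exp\{-(1+t/(2\rho))^2/2\}.$$

**A finder.** Intersections of boxes with $\{B=1\}$ form a class of VC dimension $O(d)$. Take $n=Cd\log(1/\kappa)/\kappa$. By Fact 2.1, with probability at least $0.99$, the estimate $\mathbb P_n(B=1,X\in T)/\mathbb P(X\in T)$ is within $\eta/4$ of $\mathbb E[B\mid X\in T]$ for every box $T$ of measure at least $\kappa$. We work on this event.

Call a unit vector $e\perp\theta$ *active* if there are intervals $I,J_+,J_-$ such that the boxes $T_\pm=\{\langle\theta,x\rangle\in I,\langle e,x\rangle\in J_\pm\}$ have measure at least $\kappa$ and the estimate on $T_+$ exceeds that on $T_-$ by at least $\eta$. The true direction $v$ is active.

For an active $e$, let $F_e=\mathbf 1_{T_+}/\mathbb P(T_+)-\mathbf 1_{T_-}/\mathbb P(T_-)$. Then
$$\mathbb E[BF_e]\ge\eta/2,\qquad\mathbb EF_e^2\le2/\kappa,\qquad \mathbb E[F_e\mid\langle\theta,X\rangle]=0.$$
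By (3), $|\mathbb EF_eF_{e'}|\le2|\langle e,e'\rangle|/\kappa$.

Let $\gamma=\kappa\eta^2/16$. If $r$ active vectors have pairwise inner products at most $\gamma$ in absolute value, then
$$(r\eta/2)^2\le\mathbb E\Big(\sum_eF_e\Big)^2\le2(r+\gamma r^2)/\kappa .$$
This forces $r\le1/\gamma$. Return a maximal family of this kind. By maximality, one of its members has $|\langle e,v\rangle|\ge\gamma$.

We have a finder that works for all $\theta$ simultaneously, using one sample. Lemma A.3, followed by Lemma A.4 with $\delta=\rho^2$, finishes the proof. ∎

### B.3 Lower bound: Proof of Theorem 3.1(c)

Write $\omega=\omega(t)<L$. Fix $\zeta\in(0,1)$, and put $s=\rho/(1-\zeta)$, $R=t/(2s)$ and $z=\langle v,x\rangle$. With $p$ from Lemma A.1, define
$$\mu(y,x_1)=\operatorname*{ess\,inf}_{|z'|<R}p(y\mid\bar sx_1+sz'),\qquad
w=e^{\omega-L}\cdot\begin{cases}\mu(y,x_1)/p(y\mid\bar sx_1+sz),&|z|<R,\\1,&|z|\ge R.\end{cases}$$
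Since $2sR=t$, we have $w\in[e^{-L},e^{\omega-L}]$ almost everywhere.

Let $Q_v$ be the resulting observation law for $\theta_v$. Let $Q_0$ be the law under which $X$ is standard Gaussian and the observed response has conditional sub-density $e^{\omega-L}\mu(y,x_1)$.

The ratio $dQ_v/dQ_0$ equals $1$ when $|z|<R$. When $|z|\ge R$, it is at most $1$ for a missing response and at most $e^{\omega(2+|z|/(2R))}$ for an observed one. For large $R$, this gives
$$\chi^2(Q_v\|Q_0)\le C\,\mathbb E\big[e^{\omega|Z|/R};|Z|\ge R\big]\le C'e^{-R^2/2}.$$
Lemma A.5 yields $n_{\rm IT}(d,\rho)\ge c\zeta d\exp\{(1-\zeta)^2t^2/(8\rho^2)\}$. The claim follows because $t<t_-$ and $\zeta$ are arbitrary. ∎

## C Efficient algorithm: Proof of Theorem 4.2

By Lemmas A.3 and A.4, it suffices to build a finder that succeeds on a given $\theta$ with any prescribed constant probability below one. Each round uses fresh samples.

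**Finitely many certificates suffice.** The left side of (6) is continuous in $(s,x_0)\in(0,1]\times\mathbf R$. To see this, change variables to $u=\bar sx_0+sz$ and use dominated convergence. It is also a finite signed measure in $A$, so $A$ may be taken to be a finite union of intervals.

By compactness of $[\rho,1]$, there are a constant $c>0$ and finitely many triples $(A,I,P)$, with $I$ an interval and $\deg P\le k$, with the following property. For each $s\in[\rho,1]$, some triple makes the left side of (6) at least $c$ for all $x_0\in I$. These triples depend only on $(K,\epsilon,\rho)$ and are built into the algorithm.

Let $\theta_\star=\bar s\theta+sv$. Take the triple for this $s$, and put $W=B\,\mathbf 1\{\langle\theta,X\rangle\in I\}$. By (7), $\mathbb E[WP(\langle v,X\rangle)]\ge c\,\mathbb P(U\in I)$. Since $P$ is a combination of $h_1,\dots,h_k$, there is $1\le j\le k$ with
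$$\big(\mathbb E[Wh_j(\langle v,X\rangle)]\big)^2\ge\lambda,$$
where $\lambda\in(0,1]$ depends only on $(K,\epsilon,\rho)$.

**A spectral finder.** Let $\mathbf H$ be the order-$j$ Hermite tensor of the projection of $X$ onto $\theta^\perp$, flattened to a $(d-1)\times(d-1)^{j-1}$ matrix. Put $T=\mathbb E[W\mathbf H]$ and $M=TT^\top$. Then $v^\top Mv\ge\lambda$, and (4) gives $\operatorname{tr}M=\|T\|_F^2\le1$.

Suppose $\widehat M$ is symmetric and $\|\widehat M-M\|\le\lambda/4$. Let $\Pi$ project onto its top $r=\lceil4/\lambda\rceil$ eigenvectors. Its remaining eigenvalues are at most $\lambda/2$, so
$$3\lambda/4\le v^\top\widehat Mv\le2\|\Pi v\|_2^2+\lambda/2 .$$
Hence one of these eigenvectors satisfies $\langle e,v\rangle^2\ge\lambda/(8r)$. The finder returns the top $r$ eigenvectors for every triple and every $j\le k$.

**Estimating $M$.** Let $T+E_1$ and $T+E_2$ be independent averages of $N\ge d$ copies of $W\mathbf H$. Let $\widehat M$ be the symmetric part of $(T+E_1)(T+E_2)^\top$.

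For a fixed matrix $S$, let $G=W\mathbf HS^\top$. Applying (4) entry by entry gives
$$\|\mathbb EGG^\top\|\le\|S\|_F^2,\qquad\|\mathbb EG^\top G\|\le d\|S\|^2,\qquad\mathbb E\|\mathbf HS^\top\|_F^2\le d\|S\|_F^2 .$$
By hypercontractivity, the maximum of $\|G\|_F^2$ over $N$ copies has mean at most $(C\log N)^jd\|S\|_F^2$. Fact 2.2 and $N\ge d$ now yield
$$\mathbb E\|E_iS^\top\|^2\le\frac{\Lambda}N\max\{\|S\|_F^2,\ d\|S\|^2\},\qquad\Lambda=C\log^CN.$$

We apply this bound three times:

- With $S=T$, it gives $\mathbb E\|E_iT^\top\|^2\le\Lambda d/N$.
- With $S$ the identity, it gives $\mathbb E\|E_2\|^2\le\Lambda d^{\max(1,j-1)}/N$.
- Conditionally on $E_2$, take $S=E_2$. Since $\|E_2\|_F^2\le d\|E_2\|^2$, it gives $\mathbb E\|E_1E_2^\top\|^2\le\Lambda^2d^{\max(2,j)}/N^2$.

By Markov's inequality, $N=Cd^{\max(1,k/2)}\log^Cd$ suffices. All matrices involved have at most $N^2$ entries, so the running time is $C\cdot\mathrm{poly}(N)$. ∎

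## D Computational lower bounds: Proof of Theorem 4.3

We first check the two sufficient conditions for finite information. The density in question is
$$\ell(x_1,y,z)=\frac{p(y\mid\bar sx_1+sz)}{\mathbb E\,p(y\mid\bar sx_1+sZ)} .$$
If $\omega$ is finite somewhere, Lemma A.1 gives $\ell\le e^{C(1+|z|)}$. If $Y$ takes $m$ values, take $p$ to be the probability mass function. Then $p^2\le p$ gives $\|\ell\|_2^2\le m$.

Now let $k=k_\star(\rho)$, and choose $s\in[\rho,1]$ with $k(s)=k$. Write $\pi=\mathsf{Law}(U,Y)$.

**Matching moments.** There is no certificate of degree below $k$ at scale $s$. Let $P$ be a centered polynomial of degree below $k$. Integrating the negation of (6) over $x_0$ shows that the function
$$(x_1,y)\mapsto\mathbb E_Z\big[\ell\,(e^{-L}P_+-P_-)\big]$$
has nonpositive $\pi$-integral over every rectangle. It is therefore nonpositive almost everywhere. By continuity in $P$, one null set works for all such $P$.

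Consider the map $w\mapsto(\mathbb E_Z[w\ell h_j])_{1\le j<k}$, from measurable functions $w(x_1,y,z)\in[e^{-L},1]$ to $L^2(\pi;\mathbf R^{k-1})$. Its domain is convex and weak-* compact, so its image is convex and weakly compact.

Suppose the image misses $0$. Separation then gives centered polynomials $P^{x_1,y}$ of degree below $k$ such that
$$0<\inf_w\int\mathbb E_Z[w\ell P^{x_1,y}]\,d\pi=\int\mathbb E_Z\big[\ell\,(e^{-L}P^{x_1,y}_+-P^{x_1,y}_-)\big]\,d\pi .$$
This is a contradiction. So some $w$ satisfies $\mathbb E_Z[w\ell h_j]=0$ almost everywhere for $1\le j<k$.

**The hard family.** Let $Q_v$ be the observation law for the parameter $\theta_v=\bar se_1+sv$ and the mechanism $w(x_1,y,\langle v,x\rangle)$. The joint law of $X_1$ and the possibly missing response does not depend on $v$. Let $Q_0$ be the product of this law with $\mathsf N(0,I_{d-1})$, and let $D_v=dQ_v/dQ_0$.

For an observed response, $D_v=w\ell/\mathbb E_Z[w\ell]$. For a missing response, $D_v=r/\mathbb E_Zr$, where
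$$r(x_1,z)=1-\int w\ell\,\pi(dy\mid x_1)\in[0,1].$$
In both cases, the Hermite coefficients in $z$ of orders $1,\dots,k-1$ vanish. Also $\mathbb E_{Q_0}D_v^2\le e^L\|\ell\|_2^2+1$. By (3),
$$\mathbb E_{Q_0}[D_vD_{v'}]=1+\sum_{j\ge k}c_j\langle v,v'\rangle^j,\qquad c_j\ge0,\quad\chi^2:=\sum_jc_j<\infty,\tag{8}$$
where the $c_j$ do not depend on $d$. Lemma A.5 now gives $n_{\rm IT}(d,\rho')\ge cd$.

**Statistical queries.** Fix a query $g$. Let $p_0$ and $p_v$ be its means under $Q_0$ and $Q_v$, and let $\sigma^2$ be its variance under $Q_0$. If $p_0$ is not a valid answer for $Q_v$, then $\Delta=|p_v-p_0|$ satisfies
$$\sigma^2\le p_0(1-p_0)\le p_v(1-p_v)+\Delta<2n\Delta^2 .$$

Let $m=\lceil d^{\zeta/k}\rceil$. Suppose the set $\mathcal V=\{v:p_v-p_0>\sigma/\sqrt{2n}\}$ has measure at least $e^{-m}$. Average over $v\in\mathcal V$, and apply Cauchy–Schwarz and (8). This gives
$$\frac1{2n}\le\chi^2\,\mathbb E_{v,v'\in\mathcal V}|\langle v,v'\rangle|^k\le\chi^2\Big(\frac{2em}{d-1}\Big)^{k/2}\le Cd^{-k/2+\zeta/2}.$$
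The second inequality uses Jensen's inequality and the $2m$-th moment in (5). For large $d$, this contradicts $n\le d^{k/2-\zeta}$. The same argument applies to negative deviations. So $p_0$ is a valid answer for all $v$ outside a set of measure $2e^{-m}$.

Let the oracle return $p_0$ whenever this is valid, and fix the algorithm's random seed. If the algorithm makes $q$ queries, it produces the same output for all $v$ outside a set of measure $2qe^{-m}$. By Lemma A.5, its success probability, averaged over $v$ and the seed, is at most
$$2qe^{-m}+2e^{-(d-1)(1-\rho'/\rho)/2}.$$
The theorem follows for any sufficiently small $c\le\zeta/(2k)$. ∎

**Low-degree tests.** Project the likelihood ratio of $\mathbb E_vQ_v^{\otimes n}$ against $Q_0^{\otimes n}$ onto polynomials of total degree at most $m$ in the coordinates $x_2,\dots,x_d$ of the samples. The coefficients may depend arbitrarily on the remaining data. By (8) and (5), the squared norm of this projection is at most
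$$\sum_{i\le m/k}\binom ni\chi^{2i}\,\mathbb E|\langle v,v'\rangle|^{ik}\le\exp\Big\{n\chi^2\Big(\frac m{d-1}\Big)^{k/2}\Big\}=1+o(1).$$
So for $n\le d^{k/2-\zeta}$, the means of any such polynomial under the two laws differ by $o(1)$ times its standard deviation under $Q_0^{\otimes n}$.

## E The critical degree: Proof of Theorem 4.4

### E.1 Finiteness and the upper bound in part (a)

Let $t>t_+$, and fix the objects of Lemma A.2. We use polynomials $P=G_+^2-G_-^2$ with $\mathbb EG_+^2=\mathbb EG_-^2$. They are centered, and
$$e^{-L}P_+-P_-\ge e^{-L}G_+^2-G_-^2 .$$

**Every scale has a certificate.** Take $x_0=0$. Let $g_+^2$ and $g_-^2$ be the densities of $\mathsf N(a/s,h_0^2/s^2)$ and $\mathsf N(b/s,h_0^2/s^2)$ with respect to $\mathsf N(0,1)$. Lemma A.2 gives
$$\mathbb E[f(sZ)(e^{-L}g_+^2-g_-^2)]\ge2\eta.$$
Approximating $g_\pm$ in Gaussian $L^2$ by polynomials $G_\pm$ of unit norm yields a certificate. Condition (6) is open in $s$, so compactness of $[\rho,1]$ gives $k_\star(\rho)<\infty$.

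**Small scales.** Let $s\le\min(h_0,1/2)$. Choose $x_0$ with $\bar sx_0=(a+b)/2$, and put
$$z_0=\frac{a-b}{2s},\qquad g_\pm(z)=\exp(\pm z_0z/2-z_0^2/4).$$
Then $g_\pm^2\phi$ is the density of $\mathsf N(\pm z_0,1)$. Under these weights, the index has the law of $a+sZ$ and $b+sZ$ respectively. By Lemma A.2,
$$\mathbb E[f(\bar sx_0+sZ)(e^{-L}g_+^2-g_-^2)]\ge2\eta.$$

The generating function $e^{\alpha z-\alpha^2/2}=\sum_j\alpha^jh_j(z)/\sqrt{j!}$ shows that the squared Hermite coefficients of $g_\pm$ are the Poisson probabilities with mean $z_0^2/4$. Let $G_\pm$ be the truncations of $g_\pm$ at degree $\lceil z_0^2/4+2|z_0|/\eta\rceil$. They have equal norms.

Chebyshev's inequality gives $\|G_\pm-g_\pm\|_2\le\eta/4$, and hence $\|G_\pm^2-g_\pm^2\|_1\le\eta/2$. So the left side of (6) is at least $\eta$, and
$$k(s)\le\frac{t^2}{8s^2}+\frac{2t}{\eta s}+2 .$$
Since $k$ is bounded on the remaining scales, $\limsup_{\rho\to0}\rho^2k_\star(\rho)\le t^2/8$. Now let $t\downarrow t_+$. ∎

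### E.2 The lower bound in part (a)

We need a restricted-range inequality of the type studied in [MS85].

**Lemma E.1.** For each $\zeta\in(0,1)$, there are $c,C>0$ with the following property. If $P$ has degree $k\ge1$, $2k\le(1-\zeta)R^2$ and $F=P\phi$, then
$$|F(z)|\le C\sqrt R\,e^{-cz^2}\|F\|_{L^1(\mathbf R)}\qquad\text{for }|z|\ge R.$$

*Proof.* The function $F$ lies in the span of the Hermite functions $\psi_0,\dots,\psi_k$, which are orthonormal in $L^2(\mathbf R)$. For $\lambda>0$, Mehler's formula states that
$$\sum_je^{-2\lambda j}\psi_j(z)^2=\{\pi(1-e^{-4\lambda})\}^{-1/2}e^{-z^2\tanh\lambda}.$$
By Cauchy–Schwarz,
$$F(z)^2\le\|F\|_2^2\,(1-e^{-4\lambda})^{-1/2}\exp(2\lambda k-z^2\tanh\lambda).$$

Taking $\lambda=1/k$ gives $\|F\|_\infty\le Ck^{1/4}\|F\|_2$. Since $\|F\|_2^2\le\|F\|_\infty\|F\|_1$, it follows that $\|F\|_2\le C\sqrt R\|F\|_1$.

Next, fix $\lambda$ with $\tanh\lambda\ge(1-\zeta/2)\lambda$. For $|z|\ge R$, the exponent above is at most $-\lambda\zeta z^2/2$. ∎

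Let $0<t<t_-$, $\omega=\omega(t)<L$ and $R=t/(2\rho)$. Fix $A$ and $x_0$. Use Lemma A.1 to define $g(z)=\int_Ap(y\mid\bar\rho x_0+\rho z)\,\nu(dy)$, which equals $K_{\bar\rho x_0+\rho z}(A)$ almost everywhere.

Put $\mu=\inf_{|z|<R}g(z)$. Then $\mu\le g\le e^\omega\mu$ on $(-R,R)$. For $R\ge1$, we also have $g(z)\le\mu e^{\omega(2+|z|)}$ for all $z$.

Let $P$ be centered, of degree at most $(1-\zeta)R^2/2$, and let $F=P\phi$. Then $\int F_+=\int F_-=\|F\|_1/2$. So the left side of (6) is at most
$$\mu\Big\{\frac{e^{\omega-L}-1}2\|F\|_1+\int_{|z|\ge R}\big(1+e^{\omega(2+|z|)}\big)|F(z)|\,dz\Big\}.$$
By Lemma E.1, the integral is $o(\|F\|_1)$ as $R\to\infty$, uniformly in $P$. Since $\omega<L$, the whole expression is nonpositive for small $\rho$, uniformly in $A$ and $x_0$.

Hence $k_\star(\rho)\ge k(\rho)>(1-\zeta)t^2/(8\rho^2)$ for small $\rho$. Now let $\zeta\downarrow0$ and $t\uparrow t_-$. ∎

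### E.3 Part (b)

It suffices to show that $k(s)=1$ for all small $s$. Indeed, if $t_+=\infty$, then $e^{-L}\operatorname{ess\,sup}f\le\operatorname{ess\,inf}f$ for every $A$, and no certificate exists. So the existence of a certificate implies $t_+<\infty$, and part (a) then bounds $k$ on the remaining scales.

**The first condition.** Place $\bar sx_0$ at the jump, and take $P(z)=\pm z$ with the sign pointing toward the larger limit. As $s\to0$, the left side of (6) tends to a positive number by dominated convergence.

**The second condition.** Let $\psi(z)=z_+\phi(z)$, and choose $D$ with $(1+D)e^{-D^2/2}\le e^{-L}/2$. Then
$$\psi(z+D)\le\tfrac12e^{-L}\psi(z)\qquad\text{for }z\ge1.$$
Suppose $k(s)>1$ for some $s<1$ with $(D+2)s<|J|$. For any set $A$ and any $x\in\mathbf R$, define
$$M_\pm(x)=\int f(su)\,\psi(\pm(u-x))\,du,\qquad N(x)=\int_{x-1}^{x+D+1}f(su)\,du .$$
The absence of a linear certificate means that $M_\pm(x)\le e^LM_\mp(x)$ for all $x$. Splitting the integrals at the ends of the window gives
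$$M_+(x)\le N(x)+\tfrac12e^{-L}M_+(x+D)\le N(x)+\tfrac12M_-(x+D),$$
$$M_-(x+D)\le N(x)+\tfrac12e^{-L}M_-(x)\le N(x)+\tfrac12M_+(x).$$
Therefore $M_+(x)\le2N(x)$ and $M_-(x)\le2e^LN(x)$.

For any $H>1$, the function $\psi$ is bounded below on $[1,H]$. Hence
$$\int_{x-H}^{x+H}f(su)\,du\le C_HN(x)\qquad\text{for all }x\text{ and }A.$$
Given a shift $y$, choose $x$ so that $s\cdot[x-1,x+D+1]\subset J+y$. For an $H$ that does not depend on $y$, we also have $I+y\subset s\cdot[x-H,x+H]$. Thus $\int_{I+y}f\le C_H\int_{J+y}f$ for all $y$ and $A$, contrary to the second condition. ∎
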